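\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\barF}{\overline{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bw}{\mathcal{B}_\omega}
\newcommand{\e}{\varepsilon}
\newcommand{\eop}{\hfill$\square$}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}

\numberwithin{equation}{section}

\begin{document}

\title[Ultimate Ageing and the Mean Residual Life]{Ultimate Ageing and the Mean Residual Life in Models Built from Closed Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\sc Abstract.}
Asymptotic formulas for the mean residual life rest on hypotheses about derivatives of the failure rate. These are hard to check once components have been combined or latent variables integrated out. We show that no checking is needed if the survival function is built from nonnegative closed-form functions (those definable in $\R_{\mathrm{an},\exp}$) by finitely many sums, products, real powers, closed-form substitutions and integrations, and there is no atom at the right endpoint. For every such lifetime, the derivative of the reciprocal failure rate has a limit $\gamma\in[-\infty,\infty]$. The failure rate is ultimately strictly monotone unless the tail is equivalent to an exponential tail. If $-\infty<\gamma<1$, the expansion of Bradley and Gupta for the mean residual life, recentred at $\gamma$, holds to every order. Moreover, each error is asymptotic to the first omitted term unless the tail is equivalent to one for which the series terminates. Examples show that this last exception cannot be dropped.

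\section{Introduction and Background}\label{sect:Intro}

Let $X\ge0$ denote the life of a component or system, $\barF$ its survival function, and $\omega\in(0,\infty]$ the right endpoint of its distribution. We assume throughout that there is no atom at $\omega$. Limits are taken as $t\uparrow\omega$, and ``near $\omega$'' or ``ultimately'' means on some interval $(t_0,\omega)$. Ageing is usually described either by the failure rate $r=-\barF\,'/\,\barF$ or by the mean residual life
\begin{equation}
   m(t)=\mathbb{E}(X-t\mid X>t)=e^{R(t)}\int_t^\omega e^{-R(x)}\,dx,
   \qquad R=-\log\barF.
\label{MRL}
\end{equation}
The two are linked by $m'=rm-1$. In terms of
\[
   s=1/r,\qquad \Theta=s\,\frac{d}{dt},
\]
this equation reads $(1-\Theta)m=s$.

Calabria and Pulcini (1987) asserted that $rm\to1$ whenever $\omega=\infty$ and $s$ has a finite limit. Bradley and Gupta (2003) refuted this with an example involving $\sin(t^2)$. They showed that $rm\to1/(1-\gamma)$ if
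\begin{equation}
   s'(t)\to\gamma
\label{vM}
\end{equation}
with $\gamma<1$. Improving on Chaubey and Sen (1999), they also gave the expansion
\begin{equation}
   m\sim s+\Theta s+\Theta^2s+\cdots
\label{BG}
\end{equation}
under conditions on the higher derivatives of $s$, and suggested that these might describe the largest class in which such a formula can be expected. For finite $\gamma$, (\ref{vM}) is also the von Mises condition of extreme value theory.

When $r$ is given by a formula in exponentials and logarithms, such conditions are easy to decide, because these formulas do not oscillate (Hardy, 1910). Many models are not given in that way. For a standby system, a frailty mixture, a network of dependent components or a predictive distribution, the survival function is an integral, often of high dimension. The final behaviour of the failure rate has been studied one construction at a time, under hypotheses suited to each. See Block and Joe (1997) and Finkelstein and Esaulova (2006) for mixtures, Block, Li and Savits (2003) for mixtures and systems, and Balkema, Kl\"uppelberg and Resnick (1993) for convolutions.

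The modern form of Hardy's theorem is the o-minimality of the structure $\R_{\mathrm{an},\exp}$ (van den Dries, Macintyre and Marker, 1994). However, integration leads out of that structure (van den Dries, Macintyre and Marker, 1997). Antiderivatives of functions of one variable are covered by Speissegger (1999). Integration with parameters was treated by Comte, Lion and Rolin (2000), Cluckers and Miller (2011), and Cluckers, Comte, Rolin and Servi (2023), but their integrands do not include exponential or normal densities. Kaiser and Ruppert (2017) studied certain Gaussian integrals.

In this paper we treat all of these constructions together. Call a lifetime \emph{tame} if its survival function is obtained from nonnegative closed-form functions by finitely many sums, products, real powers, closed-form substitutions and integrations. The precise definition is in \S\ref{sect:Tame}, where we prove that the asymptotic formula for a tame function tending to $0$ or $\infty$ may be differentiated. This is the main step, since an estimate for $\barF$ alone says nothing about $r$ or $r'$.

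In \S\ref{sect:Limit} we deduce that (\ref{vM}) holds for every tame lifetime, with $\gamma\in[-\infty,\infty]$. In particular, the assertion of Calabria and Pulcini is true for tame lifetimes. We also show that the failure rate, and the mean residual life if it is finite, are ultimately strictly monotone unless $\barF(t)\sim Ce^{-\lambda t}$. In \S\ref{sect:Asym} we establish (\ref{BG}) to every order for each tame lifetime with $\gamma=0$, and a recentred version for $-\infty<\gamma<1$. For $\gamma=0$, every error is asymptotic to the first omitted term unless the tail is equivalent to a Weibull tail of shape $1,\frac12,\frac13,\dots$. None of these results requires any condition on derivatives.

\section{Tame Models}\label{sect:Tame}

A set or function is \emph{closed-form} if it is definable in $\R_{\mathrm{an},\exp}$. The closed-form functions include the real constants, the arithmetic operations, $\exp$, $\log$, and analytic functions restricted to compact boxes. They are preserved by composition, inversion, definition by cases, and the taking of derivatives, limits and suprema. Thus $x^y$ is allowed, and so is the sine on a bounded interval, but not the sine on a half-line. We use three published facts.

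\begin{enumerate}
\item[(F1)] The structure $\R_{\mathrm{an},\exp}$ is o-minimal and so admits $C^k$ cell decomposition for each $k$. In particular, a closed-form subset of $\R$ is a finite union of points and intervals. A closed-form function $h(x,y)$, with $x\in\R$ and $y\in\R^p$, is $C^k$ and monotone in $x$ between finitely many points. These points depend in closed form on $y$, and their number is bounded independently of $y$. See van den Dries, Macintyre and Marker (1994) and van den Dries (1998).
\item[(F2)] Every closed-form function is given piecewise by finitely many terms built from polynomials, restricted analytic functions, $\exp$ and $\log$ (van den Dries, Macintyre and Marker, 1994, Corollary 4.7).
\item[(F3)] Let $\R_{\mathrm{an}}$ be the real field with the restricted analytic functions only. Let $K\subseteq E$ be elementary extensions of $\R_{\mathrm{an}}$, with $E$ the definable closure of $K$ and finitely many further elements. If $\nu$ is the natural (archimedean) valuation, then $\nu(E^\times)/\nu(K^\times)$ has finite dimension over $\mathbb{Q}$. See van den Dries, Macintyre and Marker (1994, \S3) and van den Dries (1997, \S5).
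\end{enumerate}

The \emph{tame} functions are the smallest class of functions $\R^n\to[0,\infty)$, $n\ge0$, that contains the nonnegative closed-form functions and is closed under
\begin{itemize}
\item sums, products and real powers;
\item substitution of closed-form maps for the variables;
\item integration over $\R$ with respect to one variable.
\end{itemize}
To keep every function finite, we give the value $0$ to powers of $0$ and to divergent integrals. A lifetime is \emph{tame} if $\barF$ agrees with a tame function near $\omega$.

The Weibull, gamma, beta, Gompertz, inverse Gaussian, multivariate normal and lognormal densities are tame, jointly in their arguments and parameters. So are products, marginals and conditionals of tame densities, since a quotient is a product with a power. If $Y$ has a tame density $p$ and $g\ge0$ is closed-form, then $g(Y)$ has the tame survival function
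\[
   \int p(y)\,\mathbf{1}\{g(y)>t\}\,dy.
\]
This covers coherent systems and convolutions of dependent components, finite mixtures, and mixtures over a tame density. Subtraction is allowed inside a closed-form ingredient, but it is not one of the operations above.

We need an auxiliary class in which subtraction is unrestricted. Let $\B$ be the smallest class of real functions on the spaces $\R^n$ that contains the bounded closed-form functions and is closed under sums, products, real powers of units, and averages $\int_0^1W\,dx$ over one variable. Here a \emph{unit} is a member of $\B$ with positive infimum. Members of $\B$ are bounded Borel functions. Induction on the construction shows that $\B$ is closed under closed-form substitutions. It also shows that the one-sided limits of a member of $\B$ in any variable exist everywhere and again belong to $\B$; for averages this is bounded convergence.

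The first two lemmas are preparatory. Lemma~\ref{Lem:Prim} is a form, with parameters, of the asymptotic integration theorem of Rosenlicht (1983), and the last step of the proof is his. The idea of combining such arguments with (F3) appears in Lion, Miller and Speissegger (2003).

\begin{Lem}\label{Lem:Prim}
Let $V(x,y)$ be closed-form on $\R\times\R^p$. There is a closed-form $U(x,y)$ such that, for each $y$ and all but finitely many $x$, the derivative $\partial_xU$ exists and $|\partial_xU-V|\le|V|/2$.
\end{Lem}

\noindent{\bf Proof.} For closed-form $U$, let $A_U$ be the set of $(x,y)$ such that the required property fails at $(x',y)$ for all $x'$ in a neighbourhood of $x$. Suppose that finitely many sets $A_{U_i}$ have empty intersection. Put $U=U_i$ at $(x,y)$, where $i$ is the least index with $(x,y)\notin A_{U_i}$. By (F1), this $U$ has the required property.

Suppose instead that every finite intersection is nonempty. The fibres of these intersections over $y$ are open. By the compactness theorem, some elementary extension of $\R_{\mathrm{an},\exp}$ contains a point $(\xi,\eta)$ that lies in every $A_U$ and satisfies $\xi\ne h(\eta)$ for every closed-form $h$. Let $K$ and $L$ be the fields of all values $h(\eta)$ and $h(\xi,\eta)$, respectively, of closed-form functions. They are elementary substructures, and $\R\subseteq K\subseteq L$.

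Since $\xi\notin K$, a $K$-definable property of $\xi$ holds on an open interval about $\xi$ with endpoints in $K\cup\{\pm\infty\}$. Hence $h(\xi,\eta)'=\partial_xh(\xi,\eta)$ defines a derivation on $L$ that vanishes on $K$. Write $z\preceq w$ if $|z|\le N|w|$ for some integer $N$, write $z\prec w$ if $w\preceq z$ fails, and write $z\asymp w$ if $z\preceq w\preceq z$. Put $z^\dagger=z'/z$. Call $z\ne0$ \emph{free} if $z\asymp c$ holds for no $c\in K$. We claim that
\begin{equation}
   w\preceq1\ \mbox{and $z$ free}\quad\Longrightarrow\quad w'\prec z^\dagger.
\label{free}
\end{equation}
Otherwise $|w|\le N$ and $|z^\dagger|\le N|w'|$ for some $N$. These inequalities persist on an interval as above on which $w$ is monotone and both functions are $C^1$, with $z\neq0$. On that interval $\log|z|$ varies by at most $2N^2$. Evaluating $z$ at a point of $K$ in the interval shows that $z$ is not free, a contradiction.

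Put $f=V(\xi,\eta)$. By (F2), there are $e_0=\xi,e_1,\dots,e_n$ with the following property. If $E_i$ is the $\R_{\mathrm{an}}$-definable closure of $K\cup\{e_0,\dots,e_i\}$, then each $e_i$ with $i\ge1$ is the exponential or logarithm of an element of $E_{i-1}$, and $f\in E:=E_n$. Each $E_i$ is closed under the derivation. Indeed, by induction $e_0',\dots,e_i'\in E_i$. Every element of $E_i$ is the value of a function, $\R_{\mathrm{an}}$-definable over $K$, at a maximal independent subtuple of $(e_0,\dots,e_i)$. Such a function is $C^1$ near an independent point, so the chain rule applies.

Let $z_1,\dots,z_k\in E$ be free, with $z_k^\dagger\prec\dots\prec z_1^\dagger$. Their valuations are linearly independent modulo $\nu(K^\times)$. For if $w=c\prod z_i^{n_i}\asymp1$, where $c\in K$ and the integers $n_i$ are not all zero, then $w'\asymp z_j^\dagger$ for the first $j$ with $n_j\ne0$. This contradicts (\ref{free}). By (F3), $k$ is bounded. So if $E$ has free elements, it has one, say $z$, such that $z^\dagger\preceq w^\dagger$ for every free $w\in E$.

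We now find $U\in L$ with $|U'-f|\le|f|/2$, which contradicts $(\xi,\eta)\in A_U$. If $f=0$, take $U=0$. Since $\R\subseteq K$, a nonzero element that is not free has the form $c(1+\e)$ with $c\in K$ and $\e\prec1$. If $f$ has this form, take $U=c\xi$. Otherwise $f$ is free, so $z$ exists; put $h=f/z^\dagger\in E$. If $h=c(1+\e)$, take $U=c\log|z|$. If $h$ is free, then $\sigma=z^\dagger/h^\dagger\preceq1$, and $U=h\sigma$ satisfies
\[
   U'=hz^\dagger+h\sigma'=f\,(1+\sigma'/z^\dagger).
\]
Here $\sigma'/z^\dagger\prec1$ by (\ref{free}). \eop

\begin{Lem}\label{Lem:Factor}
Let $V(x,y)\ge0$ be closed-form and let $W(x,y)\in\B$. There are a closed-form $V^*\ge0$ and $W^*\in\B$ such that
\[
   \int VW\,dx=V^*(y)W^*(y),\qquad V^*(y)\le\tfrac32\int V\,dx
\]
whenever $\int V\,dx<\infty$, while $V^*(y)=0$ otherwise. If $W$ is a unit, so is $W^*$. Consequently, every tame function is the product of a nonnegative closed-form function and a unit.
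\end{Lem}

\noindent{\bf Proof.} Take $U$ from Lemma~\ref{Lem:Prim}. Up to finitely many points, $\{x:V(x,y)>0\}$ is a disjoint union of boundedly many open intervals on which $U$ is $C^1$ in $x$ and $V/2\le\partial_xU\le3V/2$. Let $\ell(y)\in[0,\infty]$ be the sum of the lengths of their images under $U$. Then $\frac12\int V\,dx\le\ell\le\frac32\int V\,dx$. Put $V^*=\ell$ where $\ell$ is finite, and $V^*=0$ elsewhere. This function is closed-form.

If $0<\ell<\infty$, place the images end to end and rescale them to fill $(0,1)$. This gives a closed-form substitution $x=\phi(z,y)$ with $\partial_xU\,dx=\ell\,dz$. Therefore
\[
   \int VW\,dx=\ell(y)\int_0^1\kappa(z,y)\,W(\phi(z,y),y)\,dz,
   \qquad \kappa=\frac{V}{\partial_xU}\in\big[\tfrac23,2\big].
\]
Set $\phi=0$ and $\kappa=1$ wherever they are not yet defined, and let $W^*$ be the last integral.

The final assertion follows by induction on the construction of a tame function. We have just treated integration, and products, powers and substitutions are immediate. For sums,
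\[
   V_1W_1+V_2W_2=(V_1+V_2)\big(\pi W_1+(1-\pi)W_2\big),
\]
where $\pi=V_1/(V_1+V_2)$, with $\pi=0$ if the denominator vanishes. \eop

\medskip
The next lemma controls the derivative of the unit. Its proof must allow for the fact that an integrand can jump along curves that move with $t$.

\begin{Lem}\label{Lem:Diff}
Let $W(t,y)\in\B$, where $t\in\R$ and $y\in\R^p$. There are a closed-form set $Z$ with finite fibres $Z_y\subset\R$, closed-form functions $V_1,\dots,V_N\ge0$, and $W_1,\dots,W_N\in\B$ with the following properties. For each $y$, the function $W(\cdot,y)$ is locally absolutely continuous off $Z_y$, and
\begin{equation}
   \partial_tW=\sum_{i=1}^NV_iW_i\quad\mbox{for almost all $t$},
   \qquad \sup_y\int V_i(t,y)\,dt<\infty.
\label{dW}
\end{equation}
\end{Lem}

\noindent{\bf Proof.} We use induction on the construction of $W$. If $W$ is bounded and closed-form, take $V_1=|\partial_tW|$ and $W_1=\operatorname{sgn}\partial_tW$, both being $0$ where the derivative does not exist. The uniform bound holds because $W$ has boundedly many intervals of monotonicity. Sums, products and powers of units are handled by the usual rules of differentiation.

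It remains to treat $\overline W(t,y)=\int_0^1W(t,x,y)\,dx$, where $W$ satisfies the lemma with parameters $(x,y)$. The jump
\[
   J(t,x,y)=W(t+,x,y)-W(t-,x,y)
\]
belongs to $\B$. For fixed $y$, the set of $(t,x)\in\R\times(0,1)$ with $t\in Z_{x,y}$ has dimension at most one. By cell decomposition there is a finite set $\overline Z_y$, closed-form in $y$, with the following property. Over each interval complementary to $\overline Z_y$, the set consists of disjoint graphs $x=x_j(t,y)$ of monotone $C^1$ functions. The number of intervals and of graphs is bounded independently of $y$. Each $x_j$ is strictly monotone in $t$, because every $Z_{x,y}$ is finite.

Let $[t_1,t_2]$ lie in one of these intervals. For all but finitely many $x\in(0,1)$, neither $t_1$ nor $t_2$ lies in $Z_{x,y}$, and then
\[
   W(t_2,x,y)-W(t_1,x,y)
   =\int_{t_1}^{t_2}\sum_iV_iW_i\,dt+\sum_{t\in(t_1,t_2)\cap Z_{x,y}}J(t,x,y).
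\]
Integrate over $x$. Use Fubini's theorem in the first term and the substitutions $x=x_j(t,y)$ in the second. We obtain
\[
   \overline W(t_2,y)-\overline W(t_1,y)
   =\int_{t_1}^{t_2}\bigg\{\sum_i\int_0^1V_iW_i\,dx
      +\sum_j|\partial_tx_j|\,J(t,x_j,y)\bigg\}\,dt.
\]
By Lemma~\ref{Lem:Factor}, $\int_0^1V_iW_i\,dx=V_i^*W_i^*$ for almost all $t$, where
\[
   \int V_i^*\,dt\le\tfrac32\int_0^1\!\!\int V_i\,dt\,dx.
\]
The right side is bounded independently of $y$. Next, set $x_j=\partial_tx_j=0$ where $x_j$ is undefined. Then $J(t,x_j,y)\in\B$, and $\int|\partial_tx_j|\,dt$ is at most the number of intervals, since $x_j$ takes values in $[0,1]$. So the expression in braces has the form (\ref{dW}). \eop

\medskip
Now fix $\omega$. Write $W\in\Bw$ if $W$ agrees near $\omega$ with a one-variable member of $\B$. Call a function \emph{regular} if, near $\omega$, it is the product of a unit and a closed-form function without zeros. A regular function has ultimately constant sign. By Lemma~\ref{Lem:Factor} and (F1), a tame function of one variable either is regular or vanishes near $\omega$. As in that lemma, products and quotients of regular functions are regular. So are real powers of positive regular functions, and sums of regular functions of the same sign.

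\begin{Thm}\label{Thm:Reg}
\textup{(i)} Each $W\in\Bw$ has a finite limit, and is regular if that limit is nonzero. For each $k$, it is $C^k$ on some interval $(t_k,\omega)$.

\textup{(ii)} Each regular function is asymptotic to a closed-form function, and so has a limit in $[-\infty,\infty]$. If the limit is finite, the function belongs to $\Bw$.

\textup{(iii)} If $W\in\Bw$, and $q$ is regular with $\int^\omega|q|\,dt=\infty$, then $W'/q\in\Bw$ and $W'/q\to0$.

\textup{(iv)} If $h$ is regular and tends to $0$ or $\pm\infty$, then $h'$ is regular, and $h'\sim V'$ for every closed-form $V\sim h$.

\textup{(v)} If $q$ is regular and $t_0$ is sufficiently near $\omega$, then $\int_{t_0}^tq\,dx$ is regular.
\end{Thm}

\noindent{\bf Proof.} By Lemma~\ref{Lem:Diff}, $W$ is absolutely continuous near $\omega$, with integrable derivative $\sum V_iW_i$. Hence it has a finite limit. If that limit is nonzero, then $W$ or $-W$ agrees with a unit near $\omega$. If every member of $\Bw$ is ultimately $C^k$, then (\ref{dW}) shows that every member is ultimately $C^{k+1}$. This proves (i), and (ii) follows.

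For (iii), each $V_i/q$ is regular or ultimately zero, so it has a limit. The limit must be $0$, because $V_i$ is integrable and $q$ is not. Thus $V_i/q\in\Bw$, and $W'/q=\sum(V_i/q)W_i$ lies in $\Bw$ and tends to $0$.

For (iv), write $h=VW$, so that $W\in\Bw$ and $W\to1$. Since $\log|V|\to\pm\infty$, the closed-form function $q=V'/V$ is regular and not integrable at $\omega$. Now
\[
   h'=V'\,(W+W'/q),
\]
and by (iii) the second factor lies in $\Bw$ and tends to $1$. Finally, (v) follows from Lemma~\ref{Lem:Factor}, with the indicator of $t_0<x<t<\omega$ included in the closed-form factor. \eop

\section{Limiting Behaviour}\label{sect:Limit}

If the lifetime is tame, then $\barF$ is regular and tends to $0$. By Theorem~\ref{Thm:Reg}, the functions $r$, $s$ and $R$ are then positive and regular. The same is true if we assume instead that there is a failure rate that agrees with a tame function near $\omega$.

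In either case we may use $u=R(t)$ as a new time variable, with $u\to\infty$. The operator $\Theta$ then becomes $d/du$. Writing $S(u)=s(t)$, we have from (\ref{MRL})
\begin{equation}
   m(t)=\int_0^\infty e^{-v}S(u+v)\,dv,\qquad \frac{S'(u)}{S(u)}=s'(t).
\label{mS}
\end{equation}
Theorem~\ref{Thm:Reg}(iii), with $q=r$, gives
\begin{equation}
   \Theta W\in\Bw\quad\mbox{and}\quad\Theta W\to0\qquad\mbox{for every }W\in\Bw.
\label{ThetaW}
\end{equation}

\begin{Thm}\label{Thm:Limit}
Suppose that the survival function or the failure rate is tame near $\omega$. Then $\gamma=\lim s'(t)$ exists in $[-\infty,\infty]$, and the following hold.

\textup{(i)} If $\gamma$ is finite, then $s^{k-1}s^{(k)}\to0$ for every $k\ge2$.

\textup{(ii)} If $\gamma<1$, then the mean is finite and $rm\to1/(1-\gamma)$. If $\gamma\ge1$ and the mean is finite, then $\gamma=1$ and $rm\to\infty$.

\textup{(iii)} If $\omega=\infty$, then $rm\to1$ if and only if all moments of $X$ are finite. In particular, $rm\to1$ if $\omega=\infty$ and $s$ has a finite limit.
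\end{Thm}

\noindent{\bf Proof.} If $s$ tends to $0$ or $\infty$, then $s'$ is regular and so has a limit. Otherwise $r,s\in\Bw$, and $s'=r\,\Theta s$ lies in $\Bw$ and tends to $0$ by (\ref{ThetaW}). Thus $\gamma$ exists, and $s'\in\Bw$ when $\gamma$ is finite.

The functions $W_k=s^{k-1}s^{(k)}$ satisfy $W_1=s'$ and
\[
   W_{k+1}=\Theta W_k-(k-1)s'W_k.
\]
So (i) follows from (\ref{ThetaW}) by induction. By (\ref{mS}),
\[
   rm=\int_0^\infty\exp\bigg\{-v+\int_u^{u+v}\frac{S'(w)}{S(w)}\,dw\bigg\}\,dv.
\]
For $\gamma<1$ we apply dominated convergence, and for $\gamma=1$ Fatou's lemma. For $\gamma>1$ the integral diverges. This proves (ii).

If $\omega=\infty$, then $s/t\to\gamma$, so $\gamma\ge0$ and $R/\log t\to1/\gamma$. Hence all moments are finite exactly when $\gamma=0$, and this is the case if $s$ is bounded. \eop

\medskip
If $\omega<\infty$, then $s\to0$ because $r$ is not integrable. Hence $s/(\omega-t)\to-\gamma$ and $\gamma\le0$. Put $d=t$ when $\omega=\infty$, and $d=\omega-t$ when $\omega<\infty$. In both cases
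\begin{equation}
   s/d\to|\gamma|.
\label{sd}
\end{equation}
So $\gamma$ is infinite exactly when $\barF$ is a slowly varying function of $d$. In every other case, von Mises' theorem places a tame lifetime in the domain of attraction of the extreme value law of index $\gamma$; see de Haan and Ferreira (2006, Theorem 1.1.8).

To go beyond the limit, we need to differentiate repeatedly.

\begin{Lem}\label{Lem:Step}
Assume the hypothesis of Theorem~\ref{Thm:Limit}. Let $g$ be regular, tend to $0$ or $\pm\infty$, and satisfy $\log|g|=o(R)$. Then $\Theta g$ is regular, $\Theta g=o(g)$, and $\log|\Theta g|=o(R)$.
\end{Lem}

\noindent{\bf Proof.} By Theorem~\ref{Thm:Reg}(iv), $a=\Theta g/g$ is regular. By L'H\^opital's rule, its limit equals $\lim\log|g|/R=0$. So $\Theta a/a$ is also regular, and its limit equals $\lim\log|a|/R$. This limit cannot be positive, since $a\to0$. It cannot be negative, since $\int^\infty a\,du$ diverges. Hence $\log|\Theta g|=\log|a|+\log|g|=o(R)$. \eop

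\medskip
For finite $\gamma$ and an integer $j\ge0$, say that the tail is \emph{of type $j$} if, for some positive constants $C$ and $\lambda$,
\begin{equation}
   \barF(t)\sim
   \begin{cases}
      C\exp\big(-\lambda t^{1/(j+1)}\big),&\gamma=0,\\[3pt]
      C\big(|\log d|^{\,j}/d\big)^{1/\gamma},&\gamma\ne0.
   \end{cases}
\label{type}
\end{equation}
The tails of type $0$ are those equivalent to a generalized Pareto tail. If $\gamma\ne0$, then (\ref{sd}) gives $s\sim|\gamma|d$ and $R\sim|\log d|/|\gamma|$. Therefore
\begin{equation}
   \gamma\ne0\ \mbox{ and }\ \barF^{\,\gamma}s\sim cR^j,\ c>0
   \quad\Longrightarrow\quad\mbox{the tail is of type $j$.}
\label{typej}
\end{equation}

\begin{Thm}\label{Thm:Second}
Suppose that the lifetime is tame, $\gamma$ is finite, and the tail is not of type $0$. Then $a=s'-\gamma$ is ultimately nonzero and of constant sign, and $\Theta a=o(a)$.
\end{Thm}

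\noindent{\bf Proof.} By Lemma~\ref{Lem:Step}, it suffices to show that $a$ is regular and $\log|a|=o(R)$. The function $h=\barF^{\,\gamma}s$ is regular and $\Theta h/h=a\to0$, so $\log h=o(R)$. If $h$ tends to $0$ or $\infty$, Lemma~\ref{Lem:Step} applied to $h$ gives what we need.

Otherwise $h$ has a finite positive limit, and (\ref{typej}) forces $\gamma=0$. Then $r\to\lambda\in(0,\infty)$ and $\omega=\infty$. The function $g=e^{\lambda t}\barF$ is regular, with $\log g=o(R)$. It tends to $0$ or $\infty$, because the tail is not of type $0$. By Lemma~\ref{Lem:Step}, $b=\Theta g/g=\lambda s-1$ is regular, tends to $0$, and satisfies $\log|b|=o(R)$. Apply the lemma once more to $b$, and note that $\Theta b=\lambda sa$. \eop

\medskip
The conclusion implies that $|a|$ is a slowly varying function of $1/\barF$. This is the second-order von Mises condition of extreme value statistics, with second-order index $0$; see de Haan and Ferreira (2006, \S2.3). For ageing, the consequences are as follows.

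\begin{Cor}\label{Cor:Mono}
Suppose that the lifetime is tame and that $\barF(t)\sim Ce^{-\lambda t}$ holds for no $C,\lambda>0$. Then $r'$ is ultimately positive or ultimately negative. If the mean is finite, then $m'$ ultimately has the opposite sign.
\end{Cor}

\noindent{\bf Proof.} The derivative $s'$ ultimately has a constant nonzero sign. This follows from Theorem~\ref{Thm:Limit} if $\gamma\ne0$, and from Theorem~\ref{Thm:Second} if $\gamma=0$. By (\ref{mS}),
\[
   m'=rm-1=\int_0^\infty e^{-v}\big(S(u+v)/S(u)-1\big)\,dv
\]
has the same sign as $s'$. \eop

\begin{Cor}\label{Cor:Order}
Let two tame lifetimes have the same right endpoint, and suppose that the ratio of their survival functions has no finite positive limit. Then they can be labelled so that, near $\omega$, the density ratio $f_1/f_2$ is strictly decreasing and $r_1>r_2$. If the means are finite, then also $m_1<m_2$ near $\omega$.
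\end{Cor}

\noindent{\bf Proof.} The ratio $h=\barF_1/\barF_2$ is regular, so we may label the lifetimes so that $h\to0$. Then $h'/h=r_2-r_1$ is regular, and necessarily negative. This gives $m_1<m_2$ by (\ref{MRL}). The ratio $f_1/f_2$ is regular, and its limit is $0$ by L'H\^opital's rule. Hence its derivative is regular and negative. \eop

\medskip
Lemma~\ref{Lem:Diff} is uniform in the parameters. It therefore gives a bound on the error in the approximation $m\approx s/(1-s')$ of Bradley and Gupta (2003) that covers all ages and all members of a family at once.

\begin{Thm}\label{Thm:Uniform}
Let $f(t,\theta)$ be a tame function on $\R\times\R^p$. There is a constant $C$ such that
\[
   \int_{\{f>0\}}\Big|\frac1{rm}-(1-s')\Big|\,\frac{rm}{(1+rm)^2}\,r\,dt\le C
\]
for every $\theta$ for which $f(\cdot,\theta)$ is the density of a lifetime with finite mean.
\end{Thm}

\noindent{\bf Proof.} The functions $\barF(t,\theta)$ and $G(t,\theta)=\int_t^\infty\barF\,dx$ are tame. Hence so is $W=\barF^{\,2}/(\barF^{\,2}+fG)$. Since $W\le1$, Lemma~\ref{Lem:Factor} shows that $W\in\B$. By Lemma~\ref{Lem:Diff}, $\int|\partial_tW|\,dt$ is bounded independently of $\theta$.

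The same two lemmas show that $f$ is differentiable in $t$ almost everywhere. Almost everywhere on $\{f>0\}$ we have $W=1/(1+rm)$ and
\[
   \partial_t\log(rm)=\frac{rm-1}{m}-\frac{s'}{s}=r\Big(1-s'-\frac1{rm}\Big).
\]
So the integrand in the statement is $|\partial_tW|$. \eop

\medskip
For example, fix $K\ge1$ and $\e>0$. The ages at which $1/K\le rm\le K$ but $|1/(rm)-(1-s')|>\e$ carry a total hazard of at most $4KC/\e$, whatever the parameter may be.

We end this section by showing that Theorem~\ref{Thm:Limit} fails for two natural enlargements of the tame class. The example of Bradley and Gupta (2003) rules out the unrestricted sine. Infinite sums must be excluded as well. Consider the mixture of exponential distributions
\[
   \barF(t)=7\sum_{n\ge1}8^{-n}\exp(-2^{-n}t).
\]
Here $t^3\barF(t)=p(\log t)+o(1)$, where $p(x)=7\sum_{n\in\mathbb{Z}}(2^{-n}e^x)^3\exp(-2^{-n}e^x)$ is positive and has period $\log2$. Its Fourier coefficients are nonzero multiples of $\Gamma(3-2\pi ik/\log2)$, so $p$ is not constant. Thus $\barF$ is not regularly varying, although $m/t$ is bounded away from $0$ and $\infty$ for large $t$. If $rm$ had a limit $c$, then $m'=rm-1$ would give $m/t\to c-1\in(0,\infty)$. Hence $tr\to c/(c-1)$, and $\barF$ would be regularly varying. So $rm$ has no limit.

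\section{Asymptotic Expansion}\label{sect:Asym}

Throughout this section, $-\infty<\gamma<1$. By Theorem~\ref{Thm:Limit}, $\Theta^ks/s\to\gamma^k$, so the terms of (\ref{BG}) are all of the same order when $\gamma\ne0$. We therefore put
\[
   \beta=1-\gamma,\qquad\Delta=\Theta-\gamma,
\]
and write the equation for $m$ as $(\beta-\Delta)m=s$. This suggests the series $\sum_k\beta^{-k-1}\Delta^ks$, which is (\ref{BG}) when $\gamma=0$.

Let $h=\barF^{\,\gamma}s$ and $H(u)=h(t)=e^{-\gamma u}S(u)$. Then
\begin{equation}
   \Theta^kh=\barF^{\,\gamma}\Delta^ks,\qquad \Theta h/h=s'-\gamma\to0.
\label{hDelta}
\end{equation}
We shall twice use the following consequence of dominated convergence. If $G$ is ultimately nonzero and $G'/G\to0$, then
\begin{equation}
   \int_0^\infty e^{-\beta v}G(u+v)\,dv\sim G(u)/\beta,\qquad u\to\infty.
\label{Watson}
\end{equation}

\begin{Thm}\label{Thm:Exp}
Suppose that the lifetime is tame and $-\infty<\gamma<1$, or that the failure rate is tame near $\omega$ and $\gamma=0$. Put $\delta=|s'-\gamma|+1/R$, so that $\delta\to0$. Then, for every $n\ge0$, we have $\Delta^ns=O(s\delta^n)$ and
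\[
   m=\sum_{k=0}^n\frac{\Delta^ks}{(1-\gamma)^{k+1}}+O\big(s\,\delta^{n+1}\big).
\]
\end{Thm}

\noindent{\bf Proof.} Under either hypothesis $h$ is regular. Put $a=s'-\gamma=\Theta h/h$. If $h$ has a finite positive limit, then Theorem~\ref{Thm:Reg}(iii), with $q=r/R$, shows that $Ra\in\Bw$ and $Ra\to0$. In that case put $b=R$. Otherwise $a$ is regular, and we put $b=1/\delta$. In both cases
\[
   b\ \mbox{is regular},\qquad b\sim1/\delta\to\infty,\qquad b\le R,\qquad ab\in\Bw.
\]
The function $\Theta b$ is regular, and its limit equals $\lim b/R\le1$. So $\Theta b\in\Bw$. Also $r/b\ge r/R$ is not integrable at $\omega$, so the operator $b\Theta$ maps $\Bw$ into itself by Theorem~\ref{Thm:Reg}(iii). It follows by induction that
\begin{equation}
   \Theta^kh=h\,b^{-k}W_k,\qquad W_k\in\Bw,
\label{hk}
\end{equation}
where $W_0=1$ and $W_{k+1}=(ab-k\,\Theta b)W_k+b\,\Theta W_k$. With (\ref{hDelta}), this proves the bound on $\Delta^ns$.

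By (\ref{mS}), $m=e^{\gamma u}\int_0^\infty e^{-\beta v}H(u+v)\,dv$. As in Lemma~1 of Bradley and Gupta (2003), we integrate by parts $n+1$ times. The terms at infinity vanish, because $H^{(k)}=O(H)$ and $\log H=o(u)$. Thus
\begin{equation}
   m-\sum_{k=0}^n\frac{\Delta^ks}{\beta^{k+1}}
   =\frac{e^{\gamma u}}{\beta^{n+1}}\int_0^\infty e^{-\beta v}H^{(n+1)}(u+v)\,dv.
\label{Rem}
\end{equation}
By (\ref{hk}), $H^{(n+1)}=O(G)$, where $G=h\,b^{-n-1}$ is regarded as a function of $u$. Since $G'/G=a-(n+1)\Theta b/b\to0$, the result follows from (\ref{Watson}). \eop

\medskip
An asymptotic expansion in the strict sense requires more: each term should be negligible compared with the preceding one. The series terminates when $H$ is a polynomial, and the corresponding tails are those listed in (\ref{type}). These are the only tails for which the strict form can fail.

\begin{Thm}\label{Thm:Strict}
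Suppose that the lifetime is tame, $-\infty<\gamma<1$, and the tail is not of type $j$ for any $j\ge0$. Then, for every $n\ge0$, the function $\Delta^ns$ is ultimately nonzero and of constant sign, $\Delta^{n+1}s=o(\Delta^ns)$, and
\[
   m-\sum_{k=0}^n\frac{\Delta^ks}{(1-\gamma)^{k+1}}
   \sim\frac{\Delta^{n+1}s}{(1-\gamma)^{n+2}}.
\]
In particular, if $\gamma=0$, then \textup{(\ref{BG})} holds in this sense unless $\barF(t)\sim C\exp(-\lambda t^{1/N})$ for some $C,\lambda>0$ and some positive integer $N$.
\end{Thm}

\noindent{\bf Proof.} It suffices to prove that, for every $k\ge0$,
\begin{equation}
   \Theta^kh\ \mbox{is regular}\qquad\mbox{and}\qquad\Theta^{k+1}h=o(\Theta^kh).
\label{chain}
\end{equation}
Indeed, (\ref{hDelta}) then gives the assertions about the terms, and (\ref{Watson}) with $G=H^{(n+1)}$ evaluates the remainder (\ref{Rem}).

The function $h$ is regular and $\log h=o(R)$. Apply Lemma~\ref{Lem:Step} to $h,\Theta h,\Theta^2h,\dots$ in turn. This proves (\ref{chain}) for every $k$, unless we reach an index $j$ for which the regular function $\Theta^jh$ has a finite nonzero limit. Suppose that this happens. Then (\ref{chain}) holds for $k<j$, and it holds for $k=j$ by (\ref{ThetaW}). Integrating $j$ times with respect to $u$ shows that $h$ is asymptotic to a positive multiple of $R^j$. By (\ref{typej}) and our hypothesis, $\gamma=0$.

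Thus $h=s=\Theta t$. One more integration gives $\omega=\infty$ and $t\sim cR^N$, where $N=j+1$ and $c>0$. The function $g=\barF\exp\{(t/c)^{1/N}\}$ is regular. It tends to $0$ or $\infty$, because the tail is not of type $j$. Hence
\[
   \ell=\log g=(t/c)^{1/N}-R
\]
tends to $\pm\infty$, and $\ell=o(R)$. By Theorem~\ref{Thm:Reg}(iv), $\ell'=g'/g$ is regular, so $\ell$ is regular by Theorem~\ref{Thm:Reg}(v). Now put
\[
   P=t-cR^N=c\big\{(R+\ell)^N-R^N\big\}
    =cR^{N-1}\ell\,\sum_{i=1}^N\binom Ni\Big(\frac{\ell}{R}\Big)^{i-1}.
\]
The last sum lies in $\Bw$ and tends to $N$. So $P$ is regular, and
\[
   |P|/R^{N-1}\to\infty,\qquad P/R^N\to0.
\]
In particular, $\log|P|=o(R)$, and $P$ is not asymptotic to a nonzero multiple of any integer power of $R$. Therefore no $\Theta^kP$ has a finite nonzero limit, and Lemma~\ref{Lem:Step} applies to $P,\Theta P,\Theta^2P,\dots$ without end. For $k>j$ we have $\Theta^{k+1}R^N=0$, and so $\Theta^kh=\Theta^{k+1}t=\Theta^{k+1}P$. This proves (\ref{chain}) for the remaining $k$. \eop

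\medskip
None of the excluded types can be omitted from Theorem~\ref{Thm:Strict}. Given $\gamma<1$ and $j\ge0$, let $X=Q(Y)$, where $Y$ is standard exponential and
\[
   Q(u)=\int_0^ue^{\gamma v}\big(v^j+e^{-v}\big)\,dv.
\]
Then $R=Q^{-1}$ and $\barF=e^{-R}$ are closed-form, $H(u)=u^j+e^{-u}$, and the tail is of type $j$. For $k>j$ we have $\Delta^ks=(-1)^ke^{-\beta u}$, so these terms all have the same order. By (\ref{Rem}), for $n\ge j$ the error is exactly $\beta/(\beta+1)$ times the first omitted term. Theorem~\ref{Thm:Exp} still applies to this example.

The exception in Corollary~\ref{Cor:Mono} is different. It is needed for strict monotonicity, as the exponential distribution shows. Our argument does not decide whether a tame lifetime with $\barF(t)\sim Ce^{-\lambda t}$ can have a failure rate with infinitely many turning points.

Finally, we give an example in which the derivatives of $s$ are not readily computed. Let the component lives be $e^{Z_1},\dots,e^{Z_p}$, where $Z$ is normal with an arbitrary nonsingular covariance matrix. Let $X$ be the life of any network formed from them by series, parallel and standby connections, that is, by minima, maxima and sums. Then $X$ is tame, and it lies between $\min_ie^{Z_i}$ and a constant multiple of $\max_ie^{Z_i}$. Hence $R(t)/(\log t)^2$ is bounded away from $0$ and $\infty$ for large $t$.

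This crude estimate is all that is needed. It shows that all moments are finite, so $\gamma=0$. It shows that the limit of $r$ is $0$, and that the tail is of none of the types (\ref{type}). By Corollary~\ref{Cor:Mono}, the failure rate of the network is ultimately strictly decreasing and its mean residual life is ultimately strictly increasing. By Theorem~\ref{Thm:Strict},
\[
   m\sim s+ss'+\big(s(s')^2+s^2s''\big)+\big(s(s')^3+4s^2s's''+s^3s'''\big)+\cdots,
\]
and at every order the error is asymptotic to the first omitted term.

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Balkema, A. A., Kl\"uppelberg, C. and Resnick, S. I. (1993). Densities with Gaussian tails. \emph{Proc. London Math. Soc.} (3) {\bf 66}, 568--588.

Block, H. and Joe, H. (1997). Tail behavior of the failure rate functions of mixtures. \emph{Lifetime Data Anal.} {\bf 3}, 269--288.

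Block, H. W., Li, Y. and Savits, T. H. (2003). Initial and final behaviour of failure rate functions for mixtures and systems. \emph{J. Appl. Probab.} {\bf 40}, 721--740.

Bradley, D. M. and Gupta, R. C. (2003). Limiting behaviour of the mean residual life. \emph{Ann. Inst. Statist. Math.} {\bf 55}, 217--226. arXiv:math/0411276.

Calabria, R. and Pulcini, G. (1987). On the asymptotic behaviour of the mean residual life function. \emph{Reliability Engineering} {\bf 19}, 165--170.

Chaubey, Y. P. and Sen, P. K. (1999). On smooth estimation of mean residual life. \emph{J. Statist. Plann. Inference} {\bf 75}, 223--236.

Cluckers, R., Comte, G., Rolin, J.-P. and Servi, T. (2023). Mellin transforms of power-constructible functions. arXiv:2304.04538.

Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.} {\bf 156}, 311--348.

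Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} {\bf 44}, 884--888.

van den Dries, L. (1997). $T$-convexity and tame extensions II. \emph{J. Symbolic Logic} {\bf 62}, 14--34.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

van den Dries, L., Macintyre, A. and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. \emph{Ann. of Math.} {\bf 140}, 183--205.

van den Dries, L., Macintyre, A. and Marker, D. (1997). Logarithmic-exponential power series. \emph{J. London Math. Soc.} (2) {\bf 56}, 417--434.

Finkelstein, M. and Esaulova, V. (2006). Asymptotic behavior of a general class of mixture failure rates. \emph{Adv. in Appl. Probab.} {\bf 38}, 244--262.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer, New York.

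Hardy, G. H. (1910). \emph{Orders of Infinity}. Cambridge University Press.

Kaiser, T. and Ruppert, J. (2017). Asymptotics of parameterized exponential integrals given by Brownian motion on globally subanalytic sets. arXiv:1710.07085.

Lion, J.-M., Miller, C. and Speissegger, P. (2003). Differential equations over polynomially bounded o-minimal structures. \emph{Proc. Amer. Math. Soc.} {\bf 131}, 175--183.

Rosenlicht, M. (1983). The rank of a Hardy field. \emph{Trans. Amer. Math. Soc.} {\bf 280}, 659--671.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} {\bf 508}, 189--211.

\endgroup

\end{document}
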